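# Local Data Cannot Replace Communication: The Minimax Accuracy–Communication Trade-off in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning (PFL), clients pay with communication for any accuracy they gain over local training. Existing theory describes this exchange for particular algorithms. We determine it for all protocols. For smooth, strongly convex losses with condition number $\kappa$ in high dimension, lowering the risk of local training by a factor $G$ takes
$$\sqrt\kappa\,\log\big(1+\sqrt{G/\kappa}\big)$$
rounds. This is tight up to a factor $\sqrt{\log G}$, and up to a constant once $G\ge\kappa\log^2\kappa$. The lower bound allows arbitrary messages of polynomial length. It holds even when all clients have the same optimal model, and it holds for every local sample size. In contrast, two rounds suffice with enough local data if the clients are identically distributed or the losses are quadratic. We also show that the communication saved by personalization cannot always be obtained when the heterogeneity is unknown. A rule that tunes the personalization degree accurately must sometimes spend nearly the worst-case number of rounds on problems where collaboration is useless.

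## 1 Introduction

PFL lets $m$ clients, each with $n$ samples, learn individual models while borrowing strength from one another. Yu, He, Sun, Xue and Li (2025) study a standard formulation in which a parameter $\lambda$ pulls the local models toward a global one. When the optimal local models lie within distance $R$ of their mean, they show that a suitable $\lambda$ attains the minimax rate $1/(mn)+R^2\wedge(1/n)$. They also show that their algorithm needs more rounds as $\lambda$ grows, and they interpret this as a trade-off between accuracy and communication.

That trade-off compares two upper bounds, so it could be an artifact of the algorithm. There is reason to suspect that it is. Collaboration helps only when the optimal models nearly coincide, and each client can already locate its own to within $O(1/\sqrt n)$. For identically distributed clients, a large $n$ makes almost all communication unnecessary. Moreover, the classical hard instances of smooth distributed optimization are quadratic, and quadratic problems in this model take one round when $n$ is large.

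We show that the trade-off is nevertheless intrinsic. Our contributions are as follows.

- **A lower bound for every local sample size.** Relative to local training, every $T$-round protocol has risk at least of order $e^{-CT/\sqrt\kappa}/(T^2\log 2T)$. The bound holds at $R=0$ and does not weaken as $n$ or $m$ grows (Theorem 1).

- **A matching personalization schedule.** Increasing $\lambda$ geometrically, with acceleration at each stage, achieves $e^{-cT/\sqrt\kappa}/T^2$ (Theorem 2). Together, the two theorems give the number of rounds needed for a prescribed accuracy (Corollary 1).

- **The price of not knowing the heterogeneity.** A protocol that is accurate for all $R$ must run for $\tilde\Omega(\sqrt{\kappa\wedge m})$ rounds on some problems where local training is already optimal (Theorem 3).

## 2 Related Works

On the statistical side, Chen et al. (2023) prove the lower bound $1/(mn)+R^2\wedge(1/n)$ and analyze the proximal formulation. Yu et al. (2025) show that this formulation attains the bound. Neither lower bound involves communication.

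On the optimization side, Arjevani and Shamir (2015) and Hanzely et al. (2020) prove round lower bounds under span restrictions on the iterates. Arjevani and Shamir ask for multi-round bounds without such restrictions. These works concern the minimizer of a joint objective, whereas a PFL client wants its own population minimizer. Patel et al. (2024) treat zero-respecting algorithms for clients with a shared optimum, but their convex local objectives do not identify that optimum.

For identically distributed or randomly partitioned data, the number of rounds falls as $n$ grows (Zhang et al., 2013; Shamir et al., 2014; Lee et al., 2017; Jordan et al., 2019). The lower bound closest to ours is that of Salehkaleybar et al. (2021). It covers arbitrary messages and every $n$, but only one round.

Our proof draws on the chains of Nemirovski (1994), pointer chasing (Nisan and Wigderson, 1993), planted-coordinate arguments (Shamir, 2014; Braverman et al., 2016), and smooth convex interpolation (Taylor et al., 2017). The upper bound combines known tools. Arjevani and Shamir (2015) suggest accelerating Moreau envelopes, Hanzely et al. (2020) accelerate the PFL objective, and Allen-Zhu and Hazan (2016) use geometric smoothing schedules. The communication cost of adapting to unknown smoothness in nonparametric estimation is studied by Cai and Wei (2022).

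**Notation.** The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $\lesssim$ hides such a constant. Norms are Euclidean, logarithms are natural, and $a\wedge b=\min\{a,b\}$. We write TV for total variation distance and $\Phi(\nu)$ for the image of a law $\nu$ under a map $\Phi$.

## 3 Preliminaries

There are $m\ge2$ clients with independent datasets. Client $i$ holds $n$ i.i.d. samples from $\mathcal D_i$. Its empirical loss is $L_i$, and its target is
$$w_\star^{(i)}=\arg\min_{w\in\mathbb R^d}\mathbb E_{z\sim\mathcal D_i}\,\ell(w,z).$$
The formulation studied by Yu et al. (2025) is
$$\min_{w^{(g)},\{w^{(i)}\}}\ \frac1m\sum_{i=1}^m\Big(L_i(w^{(i)})+\frac\lambda2\|w^{(g)}-w^{(i)}\|^2\Big).\tag{1}$$
Its limits as $\lambda\to0$ and $\lambda\to\infty$ are called LocalTrain and GlobalTrain. We work under their assumptions.

**Assumption 1 (Smoothness and Strong Convexity).** Every $\ell(\cdot,z)$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$ and take $\kappa\ge2$.

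**Assumption 2 (Gradient Variance at the Optimum).** For all $i$, $\mathbb E_{z\sim\mathcal D_i}\|\nabla\ell(w_\star^{(i)},z)\|^2\le\rho^2$.

The parameter space $\mathcal P(R)$ requires $\|w_\star^{(i)}-\bar w\|\le R$ for all $i$, where $\bar w$ is the mean of the $w_\star^{(i)}$. The natural unit of risk is
$$s^2=\frac{\rho^2}{\mu^2n},$$
which bounds the mean squared error of LocalTrain. So that finitely many bits can describe a model, we also assume $\|w_\star^{(i)}\|\le D$ for a known $D\ge2s$.

**Protocols.** In each of $T$ rounds, all clients simultaneously upload $B\ge1$ bits. A message may be any measurable function of the client's data, shared randomness, and all messages from earlier rounds. Client $i$ then computes $\hat w^{(i)}$ from its data and the whole transcript. Local computation and the downlink are unrestricted, and the protocol may know $\ell$ and all problem constants.

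We write $\mathfrak R_T$ for the minimax value of $\max_i\mathbb E\|\hat w^{(i)}-w_\star^{(i)}\|^2$ over these protocols, in the worst case over losses and distributions satisfying the conditions above.

## 4 Convergence Rate Analysis

### 4.1 Effect of Limited Communication on Statistical Accuracy

We first record two cases in which local data do replace communication. The methods are those of Zhang et al. (2013), Shamir et al. (2014) and Jordan et al. (2019).

**Proposition 1.** *Let $n\ge\kappa^2m$. With one vector per client per round, risk $O(s^2/m+R^2)$ is attainable in one round if the losses are quadratic, and in two rounds if all clients have the same population loss.*

See Appendix B.2 for the proof. Our main result shows that no such statement holds on $\mathcal P(R)$.

**Theorem 1.** *Let $T\ge1$ and $d\ge CT^2\log^2(2mBT)$. For every $n\ge1$ and $R\ge0$,*
$$\mathfrak R_T\ \ge\ c\,s^2\,\frac{e^{-CT/\sqrt\kappa}}{T^2\log(2T)}.$$
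*In the hard instances, all clients have the same optimal model, and each sample loss differs from the client's population loss by a linear function. If this linear noise is required to be Gaussian, the bound holds with $T^3$ in place of $T^2\log(2T)$.*

See Appendix A for the proof. The dimension condition involves only $\log B$, so messages can be far longer than a gradient or a Hessian.

**Remark 1 (Idea of the Analysis).** In our instances, client $i$ has population loss $f_i(w)-\langle y_i,w\rangle$. It knows $f_i$ exactly and has an unbiased estimate of $y_i=\nabla f_i(w_\star)$. In a standard chain construction, $y_i$ points along the hidden directions of the chain. Averaging estimates of $y_i$ or $y_iy_i^\top$ then exposes those directions all at once.

We instead give every client every link of the chain, superimposed on private decoys. The vector $y_i$ consists only of decoys, so its distribution does not depend on $w_\star$. The client sees a tree of exponentially many plausible optima, and its samples rule out too few of them. Sparse nonnegative encodings make this tree compatible with convexity.

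### 4.2 Effect of Personalization on Communication Efficiency

Eliminating the local models from (1) leaves $F^\lambda=\frac1m\sum_iF_i^\lambda$, where
$$F_i^\lambda(x)=\min_w\Big\{L_i(w)+\frac\lambda2\|w-x\|^2\Big\}.$$
Let $\operatorname{prox}_i^\lambda(x)$ denote the minimizer. Since $\nabla F_i^\lambda(x)=\lambda(x-\operatorname{prox}_i^\lambda(x))$, one gradient of $F^\lambda$ costs one round. Put $\lambda_r=4^r\mu$ and $\kappa_r=\kappa\wedge4^r$.

**Algorithm 1** (input: a target gain $G\ge1$).

1. Let $x_0$ be the average of the LocalTrain solutions.
2. For $r=1,2,\dots$, obtain $x_r$ from $x_{r-1}$ by $\lceil26\sqrt{\kappa_r}\rceil$ accelerated gradient steps on $F^{\lambda_r}$. Stop after the first stage with $16^r\ge G\kappa_r$.
3. Client $i$ outputs $\operatorname{prox}_i^{\lambda_r}(x_r)$.

Define
$$\mathcal T(G)=\sqrt\kappa\,\log\big(1+\sqrt{G/\kappa}\big).$$
This is of order $\sqrt G$ for $G\le\kappa$, and of order $\sqrt\kappa\log(eG/\kappa)$ for $G\ge\kappa$.

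**Theorem 2.** *Algorithm 1 uses $T\le C\mathcal T(G)$ rounds, and for every client*
$$\mathbb E\|\hat w^{(i)}-w_\star^{(i)}\|^2\lesssim\frac{s^2}m+\frac{s^2}G+(\kappa\wedge G)R^2.$$
*The same holds with messages quantized to $Cd\,(T+\log(mD/s))$ bits.*

See Appendix B.1 for the proof. Yu et al. (2025) propose increasing $\lambda$ gradually as a heuristic. Theorems 1 and 2 show that an accelerated version of this idea is nearly optimal among all protocols.

## 5 Communication-Accuracy Trade-off

We now combine the two bounds. Call $(d,B)$ *adequate for $T$* if it satisfies the dimension condition of Theorem 1 and allows the message length of Theorem 2. Such pairs exist for all large $d$.

**Corollary 1.** *(i) If $(d,B)$ is adequate for $T\ge1$, then*
$$\frac{s^2}m+R^2\wedge s^2+\frac{s^2e^{-CT/\sqrt\kappa}}{T^2\log(2T)}\ \lesssim\ \mathfrak R_T\ \lesssim\ \frac{s^2}m+(\kappa R^2)\wedge s^2+\frac{s^2e^{-cT/\sqrt\kappa}}{T^2}.$$

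*(ii) Let $C\le G\le m/C$ and $(\kappa\wedge G)R^2\le s^2/(CG)$, and let $(d,B)$ be adequate for $C\mathcal T(G)$. For every $n$, the least number of rounds $T^*$ with $\mathfrak R_{T^*}\le s^2/G$ satisfies*
$$\mathcal T(G/\log G)\ \lesssim\ T^*\ \lesssim\ \mathcal T(G).$$
*In particular, $T^*$ is of order $\sqrt\kappa\log(eG/\kappa)$ when $G\ge\kappa\log^2\kappa$.*

See Appendix C.1 for the proof. For example, take $R=0$ and $m\ge\kappa^2$ with $m$ large. Reaching the pooled rate $O(s^2/m)$ then takes $\Theta(\sqrt\kappa\log m)$ rounds, however large $n$ is. Table 1 compares this with earlier lower bounds.

| Lower bound | Algorithms | Rounds | Role of local data |
|---|---|---|---|
| Arjevani and Shamir (2015), multi-round | span-restricted | any | no sampling model |
| Hanzely et al. (2020) | span-restricted | any | no sampling model |
| Lee et al. (2017) | first-order class | any | scales as $\sqrt{\kappa/n}$ |
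| Salehkaleybar et al. (2021) | arbitrary | one | holds for large $n$ |
| **Theorem 1** | **arbitrary** | **any** | **independent of $n$** |

*Table 1: Communication lower bounds for smooth, strongly convex learning.*

When $R$ is known, a larger $R$ calls for a smaller target gain and hence fewer rounds. When $R$ is unknown, one would like to raise $\lambda$ until further collaboration stops helping. We therefore let the server choose the number of rounds $\hat T$ from the transcript.

**Theorem 3.** *Let $A\ge1$ and $T_0=\big\lfloor c\sqrt{(\kappa\wedge m)/(A\log\kappa)}\big\rfloor$. Assume $T_0\ge1$ and $d\ge CT_0^2\log^2(2mBT_0)$. Suppose a protocol has risk at most $A(s^2/m+\kappa R^2)$ on $\mathcal P(R)$, simultaneously for all $R$. Then there is a prior on instances under which both of the following hold.*

*(a) Every estimator has Bayes risk at least $cs^2$ for every client, even with access to all the data.*

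*(b) The protocol uses more than $T_0$ rounds with probability at least $0.4$.*

See Appendix C.2 for the proof. Algorithm 1 with $G=m$ satisfies the hypothesis with a universal $A$. So does any tuning rule whose risk is within a constant of that of the best $\lambda$ in (1). By (a), using no communication would be optimal up to a constant under this prior. Yet for constant $A$, such a rule spends the worst-case budget $\mathcal T(m)$, up to logarithmic factors.

## 6 Conclusion

Under smoothness and strong convexity, the accuracy–communication trade-off in PFL holds for all protocols. Neither identical optimal models nor abundant local data remove it, and no accurate tuning rule can always recognize when communication is wasted.

Three limitations remain. First, the communication terms in the two risk bounds differ by a factor $\log T$ and by the constant in the exponent. Second, for Gaussian noise, the polynomial factor is only located between $T^{-3}$ and $T^{-2}$. Third, our losses change curvature on the scale $s$, so the lower bound does not apply if a bound on third derivatives is held fixed as $n$ grows.

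## References

- Allen-Zhu, Z. and Hazan, E. (2016). Optimal black-box reductions between optimization objectives. *NeurIPS*.
- Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*
- Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Cai, T. and Wei, H. (2022). Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. *Ann. Statist.*
- Chen, S., Zheng, Q., Long, Q. and Su, W. (2023). Minimax estimation for personalized federated learning: an alternative between FedAvg and local training? *JMLR*.
- Hanzely, F., Hanzely, S., Horváth, S. and Richtárik, P. (2020). Lower bounds and optimal algorithms for personalized federated learning. *NeurIPS*.
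- Jordan, M., Lee, J. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *JASA*.
- Lee, J., Lin, Q., Ma, T. and Yang, T. (2017). Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*. See also arXiv:1507.07595.
- Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- Nemirovski, A. (2000). *Topics in Non-parametric Statistics*. Saint-Flour lecture notes.
- Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*
- Patel, K. K. et al. (2024). The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*.
- Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2021). One-shot federated learning: theoretical limits and algorithms to achieve them. *JMLR*.
- Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
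- Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Taylor, A., Hendrickx, J. and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*
- Yu, X., He, Z., Sun, Y., Xue, L. and Li, R. (2025). Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees. *ICML*. arXiv:2410.08934.
- Zhang, Y., Duchi, J. and Wainwright, M. (2013). Communication-efficient algorithms for statistical optimization. *JMLR*.

## Appendix A: Proof of Theorem 1

### A.1 Useful Lemmas

The first lemma builds a smooth convex function with prescribed gradients.

**Lemma 1.** *For a finite nonempty set $\mathcal G\subset\mathbb R^d$ and $K>0$, let*
$$\phi_{\mathcal G}(w)=\min_v\Big\{\max_{g\in\mathcal G}\Big(\langle g,v\rangle+\frac{\|g\|^2}{2K}\Big)+\frac K2\|w-v\|^2\Big\}.$$
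*Then $\phi_{\mathcal G}$ is convex and $K$-smooth. Moreover, $\nabla\phi_{\mathcal G}(w)=g$ whenever $g\in\mathcal G$ satisfies*
$$\langle g-g',w\rangle\ge\frac{\|g-g'\|^2}{2K}\qquad\text{for all }g'\in\mathcal G.\tag{2}$$

*Proof.* The function is the Moreau envelope of a convex function. Condition (2) says exactly that $g$ attains the maximum at $v=w-g/K$. This $v$ is then the minimizer, and the gradient is $K(w-v)=g$. ∎

For a word $u\in[Q]^k$, let $e(u)\in\mathbb R^{kQ}$ be the concatenation of the one-hot encodings of its letters, divided by $\sqrt k$. This is a nonnegative unit vector, and $\langle e(u),e(u')\rangle$ is the fraction of positions where $u$ and $u'$ agree. Inequalities between vectors are coordinatewise.

**Lemma 2.** *Let $Q\ge800$ and let $k$ be even. There is a set $\mathcal V\subset[Q]^k$ with the following properties, for independent uniform $v\in\mathcal V$ and $u\in[Q]^k$.*

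*(a) With probability at least $1-2^{1-k/5}$, every $v'\in\mathcal V\setminus\{v\}$ with $e(v')\le e(v)+e(u)$ differs from $v$ in more than $k/20$ positions.*

*(b) Any function of $e(v)+e(u)$ equals $v$ with probability at most $\gamma:=2e^{-k/3}$.*

*(c) Any fixed word agrees with $v$ in at least $k/2$ positions with probability at most $2\cdot10^{-k}$.*

*Proof.* Colour the words independently and uniformly with $2^{k/2}$ colours. A word with $e(v')\le e(v)+e(u)$ takes each letter from $v$ or $u$. At most $\sum_{r\le k/20}\binom kr\le2^{0.3k}$ such words lie within Hamming distance $k/20$ of $v$. Hence there is a colouring under which, for $v$ uniform on $[Q]^k$, one of them other than $v$ shares its colour with probability at most $2^{-k/5}$.

The colour classes of density at least $2^{-k/2-1}$ cover at least half of $[Q]^k$. One of them therefore satisfies (a), and we call it $\mathcal V$.

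The uniform law on $\mathcal V$ is at most $2^{k/2+1}$ times the uniform law on $[Q]^k$. Under the latter, the probabilities in (b) and (c) are at most $(\frac12+\frac1{2Q})^k$ and $2^kQ^{-k/2}$. This gives both claims. ∎

The third lemma reduces a statement about interactive protocols to a statement about one client.

**Lemma 3.** *Let $a=(a_1,\dots,a_H)$ be random. For $0\le l\le H$, let $\nu_{i,l}$ be a law for the input of client $i$ that depends only on $a_{\le l}$. Fix a deterministic protocol with $J$ rounds and $B'$-bit messages. Given $a$, let $P_l^t$ be the law of its first $t$ rounds on independent inputs with laws $\nu_{i,l}$.*

*Suppose that*
$$\mathbb E_a\operatorname{TV}\big(\Phi(\nu_{i,l}),\Phi(\nu_{i,l+1})\big)\le\delta\tag{3}$$
*for all $i$, all $1\le l<H$, and all maps $\Phi$ into $\{0,1\}^{JB'}$ that may depend on $a_{<l}$. Then for $J\le l<H$,*
$$\mathbb E_a\operatorname{TV}(P_l^J,P_{l+1}^J)\le8mJ^{3/2}\sqrt\delta.$$

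*Proof.* Let $\Delta_t=\max_{t\le l<H}\mathbb E_a\operatorname{TV}(P_l^t,P_{l+1}^t)$, so $\Delta_0=0$. Fix $1\le t\le J$, $t\le l<H$ and $\epsilon>0$.

For a transcript $\pi$ of $t-1$ rounds, let $A_i(\pi)$ be the set of inputs on which client $i$, when shown the messages in $\pi$, sends the messages that $\pi$ records for it. Let $A_i(\pi,o)$ be the subset on which its next message is $o$. For independent inputs, the probability of $\pi$ is the product of the measures of the sets $A_i(\pi)$.

Call $\pi$ *good* if
$$0<P_l^{t-1}(\pi)\le(J+1)P_{l-1}^{t-1}(\pi)\quad\text{and}\quad\nu_{i,l}(A_i(\pi))\ge\epsilon\,\nu_{i,l-1}(A_i(\pi))\ \text{ for all }i.$$
Under $P_l^{t-1}$, the first condition fails with probability at most $(1+1/J)\operatorname{TV}(P_l^{t-1},P_{l-1}^{t-1})$. The second fails for a given $i$ with probability at most $\epsilon$, because $\nu_{i,l-1}(A_i(\pi))\prod_{i'\ne i}\nu_{i',l}(A_{i'}(\pi))$ sums to one over $\pi$. For good $\pi$, dividing the two conditions gives
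$$\prod_{i'\ne i}\nu_{i',l}(A_{i'}(\pi))\le\frac{J+1}\epsilon\prod_{i'\ne i}\nu_{i',l-1}(A_{i'}(\pi)).\tag{4}$$

The ratio $P_{l+1}^t/P_l^t$ is a product of one factor $r_i\ge0$ per client, and $(1-\prod_ir_i)_+\le\sum_i(1-r_i)_+$. Thus $\operatorname{TV}(P_l^t,P_{l+1}^t)$ is at most the probability that $\pi$ is not good, plus
$$\sum_i\sum_{\pi\text{ good}}\ \prod_{i'\ne i}\nu_{i',l}(A_{i'}(\pi))\sum_o\big(\nu_{i,l}(A_i(\pi,o))-\nu_{i,l+1}(A_i(\pi,o))\big)_+.$$

By (4), the $i$-th term is at most $(J+1)/\epsilon$ times the distance between two laws of $(\pi,o)$. In both, the other clients have laws $\nu_{i',l-1}$. Client $i$ has law $\nu_{i,l}$ in one and $\nu_{i,l+1}$ in the other.

Condition on the other inputs, which depend on $a$ only through $a_{<l}$. Then $(\pi,o)$ is determined by the $t$ messages of client $i$, and these form a map $\Phi$ of its input as in (3). Therefore
$$\Delta_t\le(1+1/J)\Delta_{t-1}+m\epsilon+m(J+1)\delta/\epsilon.$$
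Taking $\epsilon=\sqrt{(J+1)\delta}$ yields $\Delta_J\le2eJm\sqrt{2J\delta}\le8mJ^{3/2}\sqrt\delta$. ∎

### A.2 The Hard Instance

**Parameters.** Put $J=T+1$, $H=2J$ and $K=L-\mu$.

- If $\kappa\ge800^2$, let $Q=\min\{800T,\lfloor\sqrt\kappa\rfloor\}$, $\alpha=Q$ and $q=1-400/Q$.
- Otherwise, let $Q=800$, $\alpha=3/2$ and $q=1/40$.

In both cases $\sum_{r\ge0}q^{2r}\le Q/400$. Let $p=1/(60\log Q)$ and $k=2\lceil C_0\log Q\log(2mBT)\rceil$, where $C_0$ is a large universal constant. Choose $\sigma_j=\sigma_1q^{j-1}$ so that
$$\sum_{j=1}^H\sigma_j^2=\frac{ps^2}{2\alpha^2}.\tag{5}$$

Write $w=(x_1,\dots,x_H)$ with $x_j\in\mathbb R^{kQ}$. This uses $HkQ\le CT^2\log^2(2mBT)$ coordinates. Any remaining coordinates enter the loss only through $\frac\mu2\|w\|^2$.

**The optimum.** Take $\mathcal V$ from Lemma 2. Draw $a_1,\dots,a_H$ independently and uniformly from $\mathcal V$, and set
$$w_\star=\big(\sigma_je(a_j)\big)_{j\le H}.$$

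**The tables.** Each client performs the following construction independently, and we omit its index.

For every level $j$, it has a table $X_j$ indexed by the prefixes in $\mathcal V^{j-1}$. Initially all entries are independent copies of $e(v)+e(u)$, with $v$ and $u$ as in Lemma 2. The client also has independent uniform *decoys* $u_1,\dots,u_H\in[Q]^k$, which it does not observe directly. *Planting level $j$* means overwriting one entry:
$$X_j(a_{<j})=e(a_j)+e(u_j).$$
In the hard instance, all levels are planted.

Call $b\in\mathcal V^H$ *consistent* if $e(b_j)\le X_j(b_{<j})$ for all $j$. In that case $X_j(b_{<j})-e(b_j)=e(u_j^b)$ for some word $u_j^b$. Define
$$g^b=-\mu\Big(\sigma_j\big[\alpha e(u_j^b)+e(b_j)\big]\Big)_{j\le H},\qquad\mathcal G=\{g^b:b\text{ consistent}\}.$$
The set $\mathcal G$ is nonempty and is a function of the tables alone. When all levels are planted, $a$ is consistent and $u_j^a=u_j$.

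**The samples.** A sample is $z=(X_1,\dots,X_H,\zeta_1,\dots,\zeta_H)$. The tables are the same in all samples of a client. To draw $\zeta_j$, activate each of the $k$ positions independently with probability $p/n$. Set $\zeta_j$ equal to $(n/p)e(u_j)$ on the coordinates of active positions, and zero elsewhere. The loss is
$$\ell(w,z)=\frac\mu2\|w\|^2+\phi_{\mathcal G}(w)+\alpha\mu\sum_j\sigma_j\langle\zeta_j,x_j\rangle.$$
It satisfies Assumption 1 by Lemma 1.

**Regularity.** Call the instance *regular* if, for every client and every $j$, the pair $(a_j,u_j)$ has property (a) of Lemma 2 and
$$\sum_{r>j}q^{2(r-j)}\langle e(u_r),e(a_r)\rangle\le\frac1{100}.\tag{6}$$
Given $a$, the left side of (6) times $k$ is a sum $S$ of independent variables in $[0,1]$ with $\mathbb ES\le k/400$. Hence $\mathbb Ee^S\le e^{k/200}$, and (6) fails with probability at most $e^{-k/200}$. By a union bound, the instance is regular with probability at least $0.99$ when $C_0$ is large.

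**Lemma 4.** *On a regular instance, every client has population minimizer $w_\star$, and $\mathbb E\|\nabla\ell(w_\star,z)\|^2\le\rho^2/2$.*

*Proof.* We verify (2) for $g^a$ at $w_\star$. Let $b\ne a$ be consistent, and let $j$ be the first level at which they differ. Let $\eta$ be the fraction of positions where $a_j$ and $b_j$ differ. Regularity gives $\eta>1/20$.

The blocks of $g^a-g^b$ before level $j$ vanish. At level $j$, both paths read the same entry, so
$$(g^a-g^b)_j=\mu\sigma_j(\alpha-1)\big(e(a_j)-e(b_j)\big).$$
At each later level $r$, the blocks of $g^a$ and $g^b$ are nonpositive and have norm at most $\mu\sigma_r(\alpha+1)$. Since $w_\star\ge0$, it follows that
$$\langle g^a-g^b,w_\star\rangle\ge\mu\sigma_j^2\Big[(\alpha-1)\eta-\sum_{r>j}q^{2(r-j)}\big(\alpha\langle e(u_r),e(a_r)\rangle+1\big)\Big],$$
$$\|g^a-g^b\|^2\le2\mu^2\sigma_j^2\Big[(\alpha-1)^2\eta+(\alpha+1)^2\sum_{r>j}q^{2(r-j)}\Big].$$

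Suppose $\kappa\ge800^2$. By (6), the first bracket is at least $(Q-1)/20-Q/100-Q/400\ge Q/30$. The second is at most $(Q+1)^2Q/400$. Since $K\ge(Q^2-1)\mu$, condition (2) follows.

In the other case, $K\ge\mu$ and $\sum_{r>j}q^{2(r-j)}\le1/1599$. The left side of (2) minus the right side is then at least $\mu\sigma_j^2(\eta/4-9/1599)>0$.

Thus $\nabla\phi_{\mathcal G}(w_\star)=g^a$, and
$$\nabla\ell(w_\star,z)=\alpha\mu\big(\sigma_j[\zeta_j-e(u_j)]\big)_{j\le H}.$$
This has mean zero. By (5), its second moment is at most $\alpha^2\mu^2(n/p)\sum_j\sigma_j^2=\rho^2/2$. ∎

### A.3 A Single Client Cannot Reveal the Next Level

In this subsection we do not condition on regularity.

Over $n$ samples, each position is activated at least once with probability at most $p$. More than $2pk$ positions of a given level are therefore activated with probability at most $e^{-pk/3}$. With probability at least $0.99$, this happens for no client and no level.

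The activation patterns are independent of $a$, the tables and the decoys. Fix patterns in this event, and fix the protocol's randomness. A client's dataset is now a function of the *input* $(X_j,Y_j)_{j\le H}$, where $Y_j$ lists the letters of $u_j$ at no more than $2pk$ fixed positions.

Let $W_j(u,y)$ be the density of the law of $Y_j$ given $u_j=u$, with respect to the marginal law of $Y_j$. For every $u$, and with $Y$ drawn from that marginal law,
$$\mathbb E\,W_j(u,Y)^2\le Q^{2pk}=e^{k/30}=:\Lambda.\tag{7}$$

Let $\nu_l$ be the law of the input given $a$ when only levels $1,\dots,l$ are planted. It depends only on $a_{\le l}$.

**Lemma 5.** *These laws satisfy (3) with $\delta=\sqrt{JB'}\,e^{-k/20}$.*

*Proof.* Fix $a_{<l}$ and $\Phi$. Let $Z$ be the input with the table $X_{l+1}$ removed. The joint law of $(Z,a,u_{l+1})$ is the same whether or not level $l+1$ is planted.

*Step 1: $Z$ does not identify $a_l$.* The variable $Z$ depends on $a_l$ only through $e(a_l)+e(u_l)$ and $Y_l$. If $Y_l$ were replaced by an independent copy, any guess of $a_l$ would succeed with probability at most $\gamma$, by Lemma 2(b). The true law has density $W_l(u_l,Y_l)$ with respect to this modified law. By Cauchy–Schwarz and (7),
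$$\mathbb E\max_{v\in\mathcal V}\Pr(a_l=v\mid Z)\le\sqrt{\Lambda\gamma}.\tag{8}$$

*Step 2: $\Phi$ says little about the relevant entry.* Fix $Z$ and let $X_{l+1}$ be unplanted. Write $\Pi_Z$ for the law of $\Phi$, and $\Pi_{Z,v,x}$ for its law given $X_{l+1}(a_{<l},v)=x$. Let $I_v(Z)$ be the mutual information between $\Phi$ and this entry. The entries are independent, so $\sum_vI_v(Z)\le JB'\log2$. Together with (8), this gives
$$\mathbb E\,I_{a_l}(Z)\le JB'\log2\cdot\sqrt{\Lambda\gamma}.$$

*Step 3: planting that entry changes little.* By convexity, the left side of (3) is at most
$$\mathbb E\operatorname{TV}\big(\Pi_{Z,a_l,x},\Pi_Z\big),\qquad x=e(a_{l+1})+e(u_{l+1}).$$
Given $(Z,a_l)$, the pair $(a_{l+1},u_{l+1})$ has density $W_{l+1}(u_{l+1},Y_{l+1})$ with respect to the uniform law. Under the uniform law, $x$ is distributed as an unplanted entry. Pinsker's inequality then bounds the mean of the squared distance by $I_{a_l}(Z)/2$. By Cauchy–Schwarz and (7), the last display is at most
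$$\sqrt{\Lambda\,\mathbb EI_{a_l}(Z)/2}\le0.6\sqrt{JB'}\,\Lambda^{3/4}\gamma^{1/4}\le\sqrt{JB'}\,e^{-k/20}.\qquad∎$$

### A.4 Completing the Proof

Take any $T$-round protocol and any level $j>J$. Let $\hat x_j$ be block $j$ of client 1's output. Add a final round in which client 1 announces a word $\hat a$ minimizing $\|\hat x_j-\sigma_je(\hat a)\|$. The extended protocol has $J$ rounds, and its messages fit in $B'=B+\lceil k\log_2Q\rceil$ bits. Lemmas 3 and 5 give
$$\mathbb E_a\operatorname{TV}(P_J^J,P_H^J)\le8mJ^{5/2}(JB')^{1/4}e^{-k/40}\le0.01$$
when $C_0$ is large.

If $\|\hat x_j-\sigma_je(a_j)\|\le\sigma_j/2$, then $\|e(\hat a)-e(a_j)\|\le1$, so $\hat a$ and $a_j$ agree in at least half of the positions. Under $P_J^J$, the transcript is independent of $a_j$. By Lemma 2(c), such agreement then has probability at most $0.01$.

Adding the total variation error and the excluded activation patterns bounds its true probability by $0.03$. Now condition the prior on regularity. We obtain
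$$\Pr\big(\|\hat x_j-\sigma_je(a_j)\|>\sigma_j/2\big)\ge0.9\qquad\text{for every }j>J.\tag{9}$$

By Lemma 4 and (5), the conditioned prior is supported on admissible instances with $R=0$ and $\|w_\star\|\le s$. Hence
$$\mathfrak R_T\ge\frac{0.9}4\sum_{j>J}\sigma_j^2\ge\frac{q^{2J}}{10}\cdot\frac{ps^2}{2\alpha^2}.\tag{10}$$
For both choices of parameters, $q^{2J}\ge ce^{-CT/\sqrt\kappa}$, $\alpha\le800T$ and $p\ge c/\log(2T)$. This proves the first claim.

**Gaussian noise.** Take $p=1/(60Q)$ instead, and draw $\zeta_j\sim N\big(e(u_j),\frac{60n}kI\big)$. The total variance of $\zeta_j$ is $n/p$, so Lemma 4 is unchanged. The sample mean $Y_j\sim N(e(u_j),\frac{60}kI)$ is sufficient, so the client can generate its dataset from $(X_j,Y_j)_{j\le H}$ and independent randomness.

Let $f_u$ be the density of $Y_j$ given $u_j=u$. By Jensen's inequality,
$$\int\frac{f_u^2}{\mathbb E_{u'}f_{u'}}\le\mathbb E_{u'}\int\frac{f_u^2}{f_{u'}}=\mathbb E_{u'}\exp\Big(\frac k{60}\|e(u)-e(u')\|^2\Big)\le e^{k/30}.$$
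Thus (7) holds with the same $\Lambda$, and the rest of the proof applies. Since now $p\ge c/T$, inequality (10) gives the second claim. ∎

## Appendix B: Upper Bounds

### B.1 Proof of Theorem 2

We use two standard facts.

- The envelope $F_i^\lambda$ is $\mu_g$-strongly convex and $L_g$-smooth, where $\mu_g=\frac{\lambda\mu}{\lambda+\mu}$ and $L_g=\frac{\lambda L}{\lambda+L}$, and $\operatorname{prox}_i^\lambda$ is nonexpansive (Yu et al., 2025, Lemma 1).
- On an $L_g$-smooth convex function with minimizer $\tilde w$, $t$ accelerated gradient steps from $x$ give objective error at most $2L_g\|x-\tilde w\|^2/t^2$ (Beck and Teboulle, 2009, Theorem 4.4).

For $\lambda=\lambda_r$, we have $\mu_g\ge\mu/2$ and $L_g/\mu_g\le2\kappa_r$. Stage $r$ therefore divides the distance to the minimizer $\tilde w_r$ of $F^{\lambda_r}$ by at least 9.

**Statistical error.** Put $\xi_i=\nabla L_i(w_\star^{(i)})$, $\bar\xi=\frac1m\sum_i\xi_i$ and $\Xi=\frac1m\sum_i\|\xi_i\|^2$. Then $\mathbb E\|\bar\xi\|^2\le\mu^2s^2/m$ and $\mathbb E\,\Xi\le\mu^2s^2$.

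The point $y_i=w_\star^{(i)}+\xi_i/\lambda_r$ satisfies $\operatorname{prox}_i^{\lambda_r}(y_i)=w_\star^{(i)}$ and $\nabla F_i^{\lambda_r}(y_i)=\xi_i$. Applying smoothness and convexity at $y_i$ gives
$$\frac{\mu_g}2\|\bar w-\tilde w_r\|^2\le F^{\lambda_r}(\bar w)-F^{\lambda_r}(\tilde w_r)\le\langle\bar\xi,\bar w-\tilde w_r\rangle+\frac{L_g}{2m}\sum_i\|\bar w-y_i\|^2.$$
Consequently
$$\|\tilde w_r-\bar w\|^2\le E_r^2:=\frac{16\|\bar\xi\|^2}{\mu^2}+8\kappa_r\Big(R^2+\frac{\Xi}{16^r\mu^2}\Big).$$

**Optimization error.** We have $\|x_0-\bar w\|\le\sqrt\Xi/\mu\le E_0$ and $E_{r-1}\le4E_r$. By induction,
$$\|x_r-\bar w\|\le E_r+\frac{2E_{r-1}+E_r}9\le2E_r.$$
By nonexpansiveness, the error of client $i$ is at most $2E_r+R+\|\xi_i\|/\lambda_r$.

The final stage satisfies $\kappa_r16^{-r}\le1/G$, $4^{r-1}\le G$ and $16^{r-1}\le G\kappa$. The first two inequalities give the risk bound. The stages with $4^r\le\kappa$ cost $O(\sqrt{\kappa\wedge G})$ rounds in total. Later stages occur only if $G\ge\kappa/4$. There are $O(\log(1+G/\kappa))$ of them, each costing $O(\sqrt\kappa)$ rounds. The total is $O(\mathcal T(G))$.

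**Quantization.** Clients send $\nabla F_i^\lambda/L_g$, which is 1-Lipschitz. By induction, all iterates and messages have norm at most $C^T(D+\max_i\|\xi_i\|/\mu)$. Likewise, an error of $\epsilon$ in each message changes the outputs by at most $C^T\epsilon$.

Round each message to a net of mesh $C^{-T}s/\sqrt m$ in a ball of radius $3C^TmD$, and project the outputs onto the ball of radius $D$. This takes $O(d(T+\log(mD/s)))$ bits. The event $\max_i\|\xi_i\|>\mu mD$ has probability at most $s^2/(mD^2)$, and on it the squared error is at most $4D^2$. Off this event, the outputs change by at most $s/\sqrt m$ before projection. The risk bound is therefore preserved. ∎

### B.2 Proof of Proposition 1

**Quadratic losses.** Fix a client. Let $M_j$ be the Hessian of its $j$-th sample and $g_j$ the gradient at $w_\star^{(i)}$. Let $\hat M$ and $\xi$ be their sample means, and put $M=\mathbb EM_j$. The error of LocalTrain is
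$$-M^{-1}\xi+\hat M^{-1}\frac1{n^2}\sum_{j,l}(M_j-M)M^{-1}g_l.$$
The terms with $j\ne l$ are centered, and two of them are uncorrelated unless they involve the same pair of indices. Bounding the diagonal terms by the triangle inequality shows that the second summand has second moment $O(\kappa^2s^2/n)$. The first summand is centered and independent across clients. The average of the local solutions thus has risk $O(s^2/m+R^2+\kappa^2s^2/n)$.

**A common population loss.** Client 1 sends the minimizer $x$ of the loss on the first half of its data. Let $L_i'$ be the empirical loss on the second half of client $i$'s data. In round two, the server obtains $g=\frac1m\sum_i\nabla L_i'(x)$. Client $i$ then minimizes $L_i'(w)+\langle g-\nabla L_i'(x),w\rangle$.

Put $V_i=\nabla L_i'(x)-\nabla L_i'(w_\star)$. The gradient of this objective at $w_\star$ is
$$\frac1m\sum_{i'}\nabla L_{i'}'(w_\star)+\frac1m\sum_{i'}V_{i'}-V_i.$$
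Given $x$, the $V_i$ have a common mean and variance $O(L^2\|x-w_\star\|^2/n)$. Strong convexity gives risk $O(s^2/m+\kappa^2s^2/n)$. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Corollary 1

**(i)** The last term of the lower bound is Theorem 1. For the other two, use $\ell(w,z)=\frac\mu2\|w-z\|^2$ with Gaussian noise of variance $\rho^2/\mu^2$ in one coordinate. Apply Le Cam's two-point bound, shifting either all means by $s/\sqrt m$ or one mean by $R\wedge s$.

For the upper bound, take $G=\kappa(e^{cT/\sqrt\kappa}-1)^2$. Then $\mathcal T(G)=cT$ and $G\ge c^2T^2e^{cT/\sqrt\kappa}$. Use LocalTrain if $G<1$ or $\kappa R^2\ge s^2$, and Theorem 2 otherwise.

**(ii)** The upper bound is Theorem 2 with target gain a large constant multiple of $G$.

For the lower bound, we may assume $T^*\le\mathcal T(G)\le\sqrt G$. Theorem 1 with $T=1$ rules out $T^*=0$. Put $x=T^*/\sqrt\kappa$. Theorem 1 gives
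$$xe^{Cx}\ge c\sqrt{G/(\kappa\log G)}.$$
Since $xe^{Cx}\le e^{(C+1)x}-1$, concavity of $y\mapsto\log(1+y)$ yields $T^*\gtrsim\mathcal T(G/\log G)$. If $G\ge\kappa\log^2\kappa$, then $\log G\lesssim\sqrt{G/\kappa}$, and the two bounds have the same order. ∎

### C.2 Proof of Theorem 3

We append to the hard instance a block whose heterogeneity cannot be detected. The use of random packings follows lower bounds for functional estimation (Nemirovski, 2000).

**Two indistinguishable sets.** Let $M=(100m)^4$, $\theta^2=\frac12\log M$ and $k'=\lceil100\log M\rceil$. Draw sets $\mathcal C_0$ and $\mathcal C_1$, each consisting of $M$ independent uniform points of $\{\pm1/\sqrt{k'}\}^{k'}$. Let $f_g$ be the density of $N(\theta g,I)$, let $\bar f_b$ be its average over $g\in\mathcal C_b$, and let $\varphi$ be the standard Gaussian density.

Since $\int f_g^2/\varphi=e^{\theta^2}$, independence gives $\mathbb E\int(\bar f_0-\bar f_1)^2/\varphi\le2e^{\theta^2}/M$. Hence $\mathbb E\operatorname{TV}(\bar f_0,\bar f_1)\le1/(100m)$. By the inequalities of Markov and Hoeffding, we can fix the two sets so that
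$$\operatorname{TV}(\bar f_0,\bar f_1)\le\frac1{10m}$$
and any two of the $2M$ points have inner product at most $1/4$ in absolute value.

**The additional block.** Put $\beta=\mu s\theta/\sqrt{2k'}$, so that $c\mu s\le\beta\le\mu s/2$. Let $\psi^*$ be the convex conjugate of
$$\psi(y)=\frac{\|y\|^2}{2L}+\frac12\Big(\frac1\mu-\frac1L\Big)\operatorname{dist}^2\big(y,\beta\operatorname{conv}\mathcal C_0\big).$$
The function $\psi$ is $1/L$-strongly convex and $1/\mu$-smooth, so $\psi^*$ is $\mu$-strongly convex and $L$-smooth.

Take the regular instance of Appendix A with $T=T_0$. Add a block $x\in\mathbb R^{k'}$ with loss $\psi^*(x)-\langle z',x\rangle$, where client $i$ draws $z'\sim N(\beta g_i,n\beta^2\theta^{-2}I)$. The minimizer in this block is $\nabla\psi(\beta g_i)$. The block adds $\rho^2/2$ to the gradient variance, so Assumption 2 still holds.

Under prior $b\in\{0,1\}$, the $g_i$ are independent and uniform on $\mathcal C_b$. The rescaled sample mean of $z'$ is sufficient for $g_i$ and has density $f_{g_i}$. The laws of the entire data under the two priors are therefore within total variation $0.1$.

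**Claim (a) under prior 1.** We have $\nabla\psi(y)=y/\mu-(1/\mu-1/L)\operatorname{proj}(y)$, where the projection is onto $\beta\operatorname{conv}\mathcal C_0$. For distinct $g,g'\in\mathcal C_1$,
$$\langle\nabla\psi(\beta g)-\nabla\psi(\beta g'),g\rangle\ge\frac{3\beta}{4\mu}-\frac{\beta}{2\mu}=\frac\beta{4\mu}.$$
An estimate with error below $\beta/(8\mu)$ thus identifies $g_i$. All other data are independent of $g_i$, so the probability of identifying it is at most
$$\frac1M\int\max_{g\in\mathcal C_1}f_g\le\frac1M\Big(\sum_{g\in\mathcal C_1}\int f_g^2/\varphi\Big)^{1/2}=\frac1{100m}.$$
The Bayes risk is therefore at least $cs^2$.

**Claim (b) under prior 1.** Under prior 0, the minimizers in the new block are $\beta g_i/L$, so the instance lies in $\mathcal P(s/\kappa)$. By hypothesis, the protocol has risk at most $2As^2/(\kappa\wedge m)$.

Suppose that $\Pr(\hat T\le T_0)\ge1/2$ under prior 0. Truncate the protocol after $T_0$ rounds, and treat the data of the new block as private randomness. By (9), for each $j>J$, with probability at least $0.4$ the protocol stops by round $T_0$ and has error greater than $\sigma_j/2$ in block $j$. Since $T_0\le\sqrt\kappa$, the calculation in (10) shows that its risk is at least $c's^2/(T_0^2\log\kappa)$ for a universal $c'>0$.

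This is a contradiction when the constant in the definition of $T_0$ is small. Hence $\Pr(\hat T>T_0)\ge1/2$ under prior 0, and this probability is at least $0.4$ under prior 1. ∎
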